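\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tW}{\widetilde{\mathbf{W}}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bdec}{\mathbf{b}_{\mathrm{dec}}}

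\title{Dithered Expander Sparse Autoencoders:\\ Stable Identifiability without Flatness or Lossless Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expander sparse autoencoders (SAEs) explain an activation as a sparse combination of the columns of a decoder $\bW\in\R^{m\times n}$ supported on a $(2k,\varepsilon,d)$-expander mask.
Mendoza-Smith proved that $k$-sparse codes are stably identifiable when $2\beta^2\varepsilon<1$, where $\beta\ge1$ measures how far the columns are from flat.
This restricts the learned weights and excludes every $\varepsilon\ge1/2$.
We show that a small change of the weights removes both restrictions.
For every $\varepsilon<1$ and every decoder, adding $\pm\sigma/\sqrt d$ with suitable signs to the entries on the mask gives a matrix $\tW$ with
\[
\|\tW\bu\|_1\ge\Bigl(\sigma(1-\varepsilon)\sqrt d-(1+7\sigma)\sqrt{2\log(8d\Delta)}\Bigr)\|\bu\|_1
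\]
for all $2k$-sparse $\bu$, where $\Delta$ bounds the number of columns that share a row with any one column.
For fixed $\sigma$, the required expansion factor therefore drops from more than $d/2$ to order $\sqrt{d\log(d\Delta)}$, with no dependence on $m$, $n$ or $k$.
The signs can be found in randomised polynomial time.
The threshold is sharp among all perturbations of this entrywise size, including its leading constant.
For weights that may not be changed, we strengthen the original inequality and find the sharp condition in terms of average flatness.
\end{abstract}

\section{Introduction}
\label{sec:intro}

According to the superposition hypothesis, a neural network stores more features than it has dimensions and uses only a few of them on each input \citep{elhage}.
Sparse autoencoders try to expose these features by learning a dictionary in which activations have sparse codes \citep{cunningham}.
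A code can serve as an explanation only if the activation determines it, and only if nearby activations have nearby codes.
Both properties follow from a lower bound on $\|\bW\bu\|$ over sparse vectors $\bu$.

\citet{source} introduced Expander SAEs, in which each decoder column has $d$ learned entries placed on a fixed expander mask, and proved such a bound under the condition $2\beta^2\varepsilon<1$.
The proof allows the weights to cancel as badly as possible wherever two columns meet.
It therefore needs every small set of columns to reach more than $d/2$ rows per column, and more still when the columns are uneven.
Training does not enforce flatness, and expansion this strong forces $k<m/d$.

The condition cannot be relaxed for all weights at once.
We ask instead how far an arbitrary decoder is from a stably identifiable one on the same mask.
To answer this we add a \textbf{dither}, a small signed offset on each edge of the mask, which leaves the number of stored values unchanged.
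Our contributions are as follows.

\begin{itemize}
\item \textbf{Identifiability theory.} Once the expansion factor is of order $\sigma^{-1}\sqrt{d\log(d\Delta)}$, every decoder becomes stably identifiable after its columns are moved by $\sigma\le1$ (Theorem~\ref{thm:main}). No flatness is assumed, and $\varepsilon$ may be close to $1$.

\item \textbf{Decoding and sparsity.} With a factor of two to spare in the condition, a linear program recovers the code robustly (Corollary~\ref{cor:lp}). On suitable masks this holds up to $k$ of order $\sigma^2m/\log(2dn/m)$, in place of $m/d$ (Corollary~\ref{cor:density}).

\item \textbf{Fixed weights.} Without any dither, we prove an inequality that contains the theorem of \citet{source} and remains useful when $\beta$ is large (Theorem~\ref{thm:fixed}).

\item \textbf{Lower bounds.} The leading term of Theorem~\ref{thm:main}, the order of its threshold and the constant in that threshold are all optimal (Theorem~\ref{thm:lower}).
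\end{itemize}

\paragraph{Related work.}
For binary expander matrices, \citet{berinde} proved an $\ell_1$ restricted isometry property for $\varepsilon<1/2$ and recovery by linear programming for $\varepsilon<1/6$, and \citet{jafarpour} gave a greedy decoder for $\varepsilon<1/4$.
\citet{gmm} obtained $\ell_p$ versions for signed biregular matrices.
These arguments rest on rows that meet only one active column, and such rows need not exist when $\varepsilon\ge1/2$.

The closest precedent is \citet{khajehnejad}, who had the idea of perturbing the entries of a weak expander.
They show that Hall's condition makes small sets of columns independent after a generic perturbation, and deduce recovery of nonnegative signals.
They leave the conditioning of these sets of columns open, and conjecture an $\ell_2$ bound in their Remark~1.
We do not address that conjecture, but we determine how much expansion a dimension-free $\ell_1$ bound requires, for signed codes and arbitrary starting weights.
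\citet{aigner} prove a robust null space property for a fixed matrix plus noise of equal variance in all $mn$ entries, which does not preserve a mask.

Our proof borrows several tools.
Assigning each row to its largest coefficient comes from \citet{berinde} and is also used by \citet{source}.
Hyperbolic-cosine potentials and restoring drifts come from online discrepancy theory \citep{spencer,bjss,als}, and freezing endangered constraints comes from \citet{beck}.
\citet{bilu} chose signings by applying the local lemma to connected sets, and our algorithm follows \citet{mt} and \citet{hss}.
The new ingredient is a dual certificate that is built online along the sorted code and depends only on local information.
This is what removes the dependence on $n$.

\section{Background}
\label{sec:background}

An SAE with decoder $\bW=[\bw_1\mid\cdots\mid\bw_n]\in\R^{m\times n}$ and bias $\bdec$ models an activation as $\bh\approx\bdec+\bW\bx$, where $\bx$ is $k$-sparse, that is, has at most $k$ nonzero entries.
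Suppose that $c>0$ and
\begin{equation}
\label{eq:stable}
\|\bW\bu\|_1\ge c\|\bu\|_1\qquad\text{for all $2k$-sparse }\bu .
\end{equation}
Then any two $k$-sparse codes satisfy $\|\bx-\bx'\|_1\le\|\bW\bx-\bW\bx'\|_1/c$, so a noiseless activation has only one $k$-sparse code.
We call \eqref{eq:stable} \emph{stable identifiability}, and we want $c$ to be independent of $m$, $n$ and $k$.
We write $\bu_S$ for the restriction of $\bu$ to $S\subseteq[n]=\{1,\dots,n\}$ and $\odot$ for the entrywise product.
Logarithms are natural unless a base is shown.

\subsection{Combinatorial compressed sensing}

A \emph{mask} of degree $d$ is a matrix $\bM\in\{0,1\}^{m\times n}$ with $d$ ones in each column.
We call these positions \emph{edges}.
Let $\Gamma(S)$ be the set of rows that contain an edge of some column in $S$.
The mask is an \emph{$(s,\varepsilon,d)$-expander} if $|\Gamma(S)|\ge(1-\varepsilon)d|S|$ whenever $|S|\le s$, and we call $(1-\varepsilon)d$ the \emph{expansion factor}.
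A \emph{decoder on $\bM$} is a matrix supported on $\bM$ whose columns have unit $\ell_2$ norm.
Its flatness factor is $\beta=\sqrt d\max_{i,j}|W_{ij}|\in[1,\sqrt d]$.

Theorem~3.1 of \citet{source} states that a decoder on a $(2k,\varepsilon,d)$-expander satisfies \eqref{eq:stable} with
\begin{equation}
\label{eq:source}
c=\sqrt d\,\bigl(1/\beta-2\beta\varepsilon\bigr),\qquad\text{provided that}\quad 2\beta^2\varepsilon<1 .
\end{equation}
To see that this condition is tight, take two columns whose supports share $2\varepsilon d$ rows, and let both be constant on the shared rows and zero elsewhere.
Then $2\beta^2\varepsilon=1$ and the columns are equal.

We need one more parameter.
Columns $j$ and $l$ \emph{overlap} if $\Gamma(j)\cap\Gamma(l)\ne\emptyset$.
A number $\Delta$ is an \emph{overlap bound} if each column overlaps at most $\Delta$ columns, itself included.
One may always take $\Delta=n$, and one may take $\Delta=dD$ if every row has at most $D$ edges.
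In particular, when all rows have the same degree, $\Delta=d^2n/m$ is an overlap bound that depends only on $d$ and the overcompleteness.

\section{Dithered Expander SAE Decoders}
\label{sec:dither}

Given a decoder $\bW$ on $\bM$, a size $\sigma>0$ and signs $\bXi\in\{\pm1\}^{m\times n}$, the \emph{dithered decoder} is
\begin{equation}
\label{eq:dither}
\tW=\bW+\frac{\sigma}{\sqrt d}\,\bXi\odot\bM .
\end{equation}
It is supported on $\bM$, and each column has moved by $\sigma$ in $\ell_2$.
Our bounds use the quantities
\begin{equation}
\label{eq:params}
K=\sigma(1-\varepsilon)\sqrt d,\qquad
\theta=\sqrt{2\log(8d\Delta)},\qquad
\lambda=(1+7\sigma)\,\theta .
\end{equation}

\subsection{Identifiability and decoding}

\begin{theorem}[Identifiability for dithered SAE decoders]
\label{thm:main}
Let $\bM$ be a $(2k,\varepsilon,d)$-expander with $\varepsilon<1$ and overlap bound $\Delta$.
Let $\bW$ be any decoder on $\bM$, and let $\sigma>0$.
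There are signs $\bXi$ such that
\begin{equation}
\label{eq:main}
\|\tW\bu\|_1\ge K\|\bu_S\|_1-\lambda\|\bu\|_1
\qquad\text{for all }\bu\in\R^n\text{ and all }|S|\le2k .
\end{equation}
In particular, if
\begin{equation}
\label{eq:condition}
\sigma(1-\varepsilon)\sqrt d>(1+7\sigma)\sqrt{2\log(8d\Delta)},
\end{equation}
then $\tW$ satisfies \eqref{eq:stable} with $c=K-\lambda>0$, and every $k$-sparse $\bx_\star$ is the only $k$-sparse code of $\bh=\bdec+\tW\bx_\star$.

A randomised algorithm that runs in expected polynomial time, and does not use $k$ or $\varepsilon$, outputs such signs with probability at least $1-1/n$.
For the choice $\Delta=n$, independent uniform signs satisfy \eqref{eq:main} with probability at least $1-1/n$.
\end{theorem}

The proof is in Appendix~\ref{app:theory}.
Running time counts real arithmetic operations and evaluations of elementary functions.

Condition~\eqref{eq:condition} does not involve $\beta$.
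For fixed $\sigma$, it asks for an expansion factor of order $\sqrt{d\log(d\Delta)}$, whereas \eqref{eq:source} asks for more than $d-d/(2\beta^2)$.
For fixed $\varepsilon<1$ and $\Delta\le d^{O(1)}$, it holds for large $d$ with $\sigma=O(\sqrt{\log d/d})$, so the required change tends to zero as the degree grows.
When $\sigma<1$ we can also rescale the columns of $\tW$ to unit norm.
This moves each of them by at most $\sigma$ more and divides $c$ by at most $1+\sigma$.

Inequality \eqref{eq:main} holds for dense vectors too, so it yields an efficient decoder.

\begin{corollary}[Robust recovery by linear programming]
\label{cor:lp}
Suppose that \eqref{eq:main} holds with $K>2\lambda$.
Let $\bx_\star\in\R^n$ satisfy $\|\bh-\bdec-\tW\bx_\star\|_1\le\zeta$, and let $\hat\bx$ have the least $\ell_1$ norm among all vectors with this property.
Then, for every $|S|\le2k$,
\[
\|\hat\bx-\bx_\star\|_1\le\frac{2K\|(\bx_\star)_{[n]\setminus S}\|_1+4\zeta}{K-2\lambda}.
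\]
\end{corollary}

The same proof allows dithers of unequal magnitudes, which gives two further results.
The first keeps every learned magnitude and changes only signs.
Up to an additive term, it removes the factor $2$ from \eqref{eq:source}.

\begin{corollary}[Changing signs only]
\label{cor:signs}
For every decoder $\bW$ on a $(2k,\varepsilon,d)$-expander with overlap bound $\Delta$, there are signs $\bXi$ such that all $2k$-sparse $\bu$ satisfy
\[
\|(\bXi\odot\bW)\bu\|_1\ge\Bigl(\sqrt d\,(1/\beta-\beta\varepsilon)-7\theta\Bigr)\|\bu\|_1 .
\]
In particular, the mask itself has a signing with $(1-\varepsilon-7\theta/\sqrt d)\,d\|\bu\|_1\le\|(\bXi\odot\bM)\bu\|_1\le d\|\bu\|_1$ for these $\bu$.
\end{corollary}

The second concentrates the dither on a few edges of each column.
If $2k\le n$ and $\varepsilon<1/2$, expansion forces $k<m/d$.
Dithering replaces the factor $d$ by a logarithm.

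\begin{corollary}[Sparsity beyond $m/d$]
\label{cor:density}
There is an absolute constant $C$ with the following property.
Let $m\le n$, $0<\sigma\le1$ and $d_0=C\sigma^{-2}\log(2dn/m)$, and suppose that $d_0\le d\le m$ and $k\le m/(8d_0)$.
Then there is an $m\times n$ mask of degree $d$ such that every decoder on it is within $\ell_2$ distance $\sigma$, column by column, of a matrix $\tW$ supported on the same mask with
\[
\|\tW\bu\|_1\ge3\|\bu_S\|_1-\|\bu\|_1\qquad\text{for all }\bu\in\R^n\text{ and all }|S|\le2k .
\]
\end{corollary}

These guarantees concern codes in the modified dictionary.
The example after \eqref{eq:source} shows that they cannot hold for $\bW$ itself.
Also, \eqref{eq:condition} requires $d>49\theta^2$, so it does not certify the small degrees used in the experiments of \citet{source}.

\subsection{Decoders with fixed weights}

If the weights may not be changed, some flatness is needed, but an average suffices.
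Put $\alpha=\min_j\|\bw_j\|_1/\sqrt d$.
Since $1\le\|\bw_j\|_1\|\bw_j\|_\infty$, we have $1/\beta\le\alpha\le1$.

\begin{theorem}[Identifiability under average flatness]
\label{thm:fixed}
Every decoder on a $(2k,\varepsilon,d)$-expander with $\varepsilon\le1/2$ satisfies, for all $2k$-sparse $\bu$,
\[
\|\bW\bu\|_1\ge\sqrt d\,\max\Bigl\{\alpha-2\beta\varepsilon,\ (1-2\varepsilon)\alpha-2\sqrt{\varepsilon(1-\varepsilon)(1-\alpha^2)}\Bigr\}\|\bu\|_1 .
\]
The second term is positive exactly when $\alpha^2>4\varepsilon(1-\varepsilon)$.
If $1/\varepsilon$ is an integer and $\alpha^2=4\varepsilon(1-\varepsilon)$, no positive constant independent of $k$ is possible in general.
\end{theorem}

The first term implies \eqref{eq:source}.
The second tolerates outlying weights.
For example, if each column has one entry $1/\sqrt2$ and is flat elsewhere, then \eqref{eq:source} needs $\varepsilon<1/d$, while Theorem~\ref{thm:fixed} applies for all $\varepsilon\le1/7$.
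The proof is in Appendix~\ref{app:fixed}.

\section{Lower Bounds}
\label{sec:lower}

We now ask whether some other perturbation of the same size could do better than \eqref{eq:dither}.
For a decoder $\bW$ on $\bM$, define
\[
c_\star=\sup_{\tW}\ \inf_{\bu}\ \frac{\|\tW\bu\|_1}{\|\bu\|_1}.
\]
Here $\bu$ ranges over nonzero $2k$-sparse vectors, and $\tW$ ranges over all matrices supported on $\bM$ with $\max_{i,j}|\widetilde W_{ij}-W_{ij}|\le\sigma/\sqrt d$.
Theorem~\ref{thm:main} gives $c_\star\ge K-\lambda$.

\begin{theorem}[Optimality of the threshold]
\label{thm:lower}
Each part below holds for some decoder on a $(2k,\varepsilon,d)$-expander.
\begin{enumerate}
\item[(i)] If $\varepsilon d\in\{1,\dots,d-1\}$ and $2k\ge d$, then $c_\star\le K$ for every $\sigma$.
\item[(ii)] Let $b\ge\log_2(2d)$ and $f\ge1$ be integers with $(f+1)b\le d$, and let $1-\varepsilon=fb/d$ and $k\ge d^2$. Then $\Delta=d^22^b$ is an overlap bound, and $c_\star\le6K^2/\theta$ whenever $K\le\theta/6$.
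\item[(iii)] For each $\kappa\in(0,1)$ one can fix $d,\varepsilon,\sigma,\Delta$ with $K\ge(1-\kappa)\lambda$, and constants $C,\nu>0$, so that for every $k\ge d$ there is an example with overlap bound $\Delta$ and $c_\star\le Ck^{-\nu}$.
\end{enumerate}
\end{theorem}

By (i), the best constant that can be guaranteed is $(1-o(1))K$ when $K/\lambda\to\infty$.
By (ii), it can be $o(K)$ when $K/\theta\to0$.
By (iii), Theorem~\ref{thm:main} would lose its dimension-free conclusion if the right side of \eqref{eq:condition} were multiplied by any constant below one.

The proof is in Appendix~\ref{app:lower}.
Its examples have more rows than columns, but the upper bounds on $c_\star$ survive a direct sum with any other decoder, including an overcomplete one.

\section{Conclusion}
\label{sec:conclusion}

Flat columns and expansion above $d/2$ are not needed once the weights may be moved slightly.
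A dither of size $\sigma$ makes any decoder stably identifiable at an expansion factor of order $\sigma^{-1}\sqrt{d\log(d\Delta)}$, and this threshold is sharp for perturbations of that entrywise size.
It remains to find bounds that apply at the small degrees used in practice, and to learn whether training noise already acts as a dither.

\appendix

\section{Theory for dithered decoders}
\label{app:theory}

To prove Theorem~\ref{thm:main}, we build for each $\bu$ a certificate $\bz\in[-1,1]^m$ and use $\|\tW\bu\|_1\ge\langle\bz,\tW\bu\rangle$.
The certificate follows the dither signs, with small corrections that keep it nearly orthogonal to every learned column.
We first bound the cost of these corrections for one ordering of the columns.
We then show that the construction is local, so that one choice of signs serves all orderings.

We work in a more general setting.
The mask $\bM$ has degree $d$ and overlap bound $\Delta$, and no expansion is assumed for now.
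The matrices $\bA$ and $\bN$ are supported on $\bM$.
The columns $\mathbf a_j$ of $\bA$ have $\ell_2$ norm at most $1$.
The entries of $\bN$ are nonnegative, and its columns have $\ell_2$ norm at most $\sigma$.
We put
\[
\bE=\bXi\odot\bN,\qquad L=5\log(8d\Delta)=\tfrac52\theta^2 .
\]

\subsection{Sorting reduces vectors to signed words}

A \emph{word} $\pi$ of length $t$ is a sequence of $t$ distinct columns, each with a sign.
The vector $\bv^\pi\in\{0,\pm1\}^n$ records these signs and is zero on all other columns.
Let $R_\pi$ be the set of rows $i$ with $N_{ij}>0$ for some column $j$ of $\pi$.
The first such column is the \emph{leader} $\ell(i)$ of row $i$.
Define
\[
p(\pi)=\sum_{i\in R_\pi}N_{i\ell(i)} .
\]

Given $\bu\in\R^n$, list all columns so that $|u_{j_1}|\ge\dots\ge|u_{j_n}|$.
Give each the sign of its entry, with $+$ for a zero entry, and let $\pi_t$ be the word formed by the first $t$ columns.
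Put $c_t=|u_{j_t}|-|u_{j_{t+1}}|\ge0$, where $u_{j_{n+1}}=0$.
Telescoping gives
\begin{equation}
\label{eq:layers}
\bu=\sum_{t=1}^nc_t\bv^{\pi_t},\qquad
\sum_{t=1}^nc_t\,t=\|\bu\|_1,\qquad
\sum_{t=1}^nc_t\min(t,2k)=\max_{|S|\le2k}\|\bu_S\|_1 .
\end{equation}
Our goal is the following statement.

\begin{proposition}[Dithering inequality]
\label{prop:general}
There are signs $\bXi$ such that every $\bu\in\R^n$ satisfies
\[
\|(\bA+\bE)\bu\|_1\ge\sum_{t=1}^nc_t\,p(\pi_t)-(1+7\sigma)\theta\|\bu\|_1 .
\]
If $\bA=0$, the factor $1+7\sigma$ may be replaced by $7\sigma$.
The signs can be obtained in the two ways stated in Theorem~\ref{thm:main}.
\end{proposition}

\subsection{Freezing bounds the correlation with learned columns}

For $\bz\in[-1,1]^m$, $l\in[n]$ and $s=\pm1$, define
\[
P_{l,s}(\bz)=\prod_{i=1}^m\bigl(1+sz_i\tanh(\theta A_{il})\bigr),\qquad
\Psi(\bz)=\frac{L}{2\Delta}\sum_{l=1}^n\sum_{s=\pm1}\bigl(P_{l,s}(\bz)-1\bigr).
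\]
Each $P_{l,s}$ is positive, $\Psi(0)=0$, and $\Psi$ is affine in each coordinate separately.
Column $l$ is \emph{frozen} at $\bz$ if $\max_sP_{l,s}(\bz)\ge4d\Delta$.
Row $i$ is \emph{blocked} at $\bz$ if $A_{il}\ne0$ for some frozen column $l$.

Algorithm~\ref{alg:cert} defines the certificate $\bz^\pi$ of a word $\pi$.
It visits each row of $R_\pi$ once, and its output lies in $[-1,1]^m$.

\begin{algorithm}[ht]
\caption{Certificate of a word}
\label{alg:cert}
\begin{algorithmic}[1]
\REQUIRE word $\pi$, signs $\bXi$
\STATE $\bz\leftarrow0$
\FOR{each column $j$ of $\pi$ in order, and each row $i$ with $\ell(i)=j$ in increasing order}
\STATE $\xi_i\leftarrow v^\pi_j\,\Xi_{ij}$
\IF{row $i$ is blocked at $\bz$}
\STATE $\gamma_i\leftarrow0$, and $z_i$ stays $0$
\ELSE
\STATE $g_i\leftarrow\partial_i\Psi(\bz)$, \quad $\gamma_i\leftarrow\max\{-1,\min\{1,g_i\}\}$
\STATE $z_i\leftarrow(1-|\gamma_i|)\,\xi_i-\gamma_i$
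\ENDIF
\ENDFOR
\RETURN $\bz^\pi=\bz$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correlation bound]
\label{lem:correlation}
A frozen column stays frozen during Algorithm~\ref{alg:cert}.
For all $\pi$, $\bXi$ and $l$, we have $|\langle\bz^\pi,\mathbf a_l\rangle|\le\theta$.
\end{lemma}

\begin{proof}
The step at row $i$ changes $P_{l,s}$ only if $A_{il}\ne0$ and the row is not blocked.
In that case $l$ is not frozen before the step, which proves the first claim.
The step multiplies $P_{l,s}$ by at most $2$, so $P_{l,s}\le8d\Delta=e^{\theta^2/2}$ at all times.

For $|y|\le1$, convexity gives $\cosh x+y\sinh x=\frac{1+y}2e^x+\frac{1-y}2e^{-x}\ge e^{xy}$.
Since $\cosh x\le e^{x^2/2}$, it follows that $1+y\tanh x\ge e^{xy-x^2/2}$.
Multiplying over the rows and using $\|\mathbf a_l\|_2\le1$, we obtain
\[
e^{\theta^2/2}\ge P_{l,s}(\bz^\pi)\ge\exp\bigl(s\theta\langle\bz^\pi,\mathbf a_l\rangle-\theta^2/2\bigr).
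\]
This holds for both signs $s$, which proves the second claim.
\end{proof}

\subsection{Steering loses little correlation with the dither}

The correction $-\gamma_i$ pushes the potential down.
The next two lemmas use this to bound both the total correction and the number of blocked rows.
For a word $\pi$ of length $t$, with $\bz=\bz^\pi$, define
\[
X=\Psi(\bz)+\frac12\sum_{i\in R_\pi}\gamma_i^2,\qquad
Y=\sum_{i\in R_\pi}z_i\sum_{j\ne\ell(i)}E_{ij}v^\pi_j,
\]
\[
V_1=\sum_{i\in R_\pi}N_{i\ell(i)}^2,\qquad
V_2=\sum_{i\in R_\pi}\sum_{j\ne\ell(i)}(N_{ij}v^\pi_j)^2 .
\]
Note that $V_1+V_2\le\sigma^2t$.
Call $\pi$ \emph{good} if $X\le Lt$ and $Y\ge-\sqrt{2LtV_2}$.

\begin{lemma}[A fixed word is rarely bad]
\label{lem:rare}
Under independent uniform signs $\bXi$, a fixed word of length $t$ fails to be good with probability at most $2e^{-Lt}$.
\end{lemma}

\begin{proof}
The leaders and the order of the visits do not depend on $\bXi$.
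Hence the $\xi_i$ are independent uniform signs, and the state before the step at row $i$ depends only on the earlier ones.

Write $X$ as the sum of its increments over the steps.
A blocked step contributes $0$.
An unblocked step contributes $g_iz_i+\gamma_i^2/2$, because $\Psi$ is affine in $z_i$ and $z_i$ was $0$ before the step.
Given the past,
\[
\mathbb E\exp\bigl(g_iz_i+\gamma_i^2/2\bigr)=\cosh\bigl((1-|\gamma_i|)g_i\bigr)\exp\bigl(-g_i\gamma_i+\gamma_i^2/2\bigr).
\]
If $|g_i|\le1$, this is at most $\cosh(g_i)e^{-g_i^2/2}\le1$.
If $|g_i|>1$, it equals $e^{1/2-|g_i|}\le1$.
Therefore $\mathbb Ee^X\le1$, and Markov's inequality gives $\Pr[X>Lt]\le e^{-Lt}$.

Now condition on all the $\xi_i$, which determine $\bz$.
Then $Y$ is a linear combination of the remaining independent signs, and its squared coefficients sum to at most $V_2$.
Hoeffding's inequality gives $\Pr[Y<-\sqrt{2LtV_2}]\le e^{-Lt}$.
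This also holds when $V_2=0$, since then $Y=0$.
\end{proof}

\begin{lemma}[Gain of a good word]
\label{lem:gain}
Every good word $\pi$ of length $t$ satisfies
\begin{equation}
\label{eq:gain}
\langle\bz^\pi,\bE\bv^\pi\rangle\ge p(\pi)-7\sigma\theta t .
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ be the set of columns that overlap some column of $\pi$.
Then $|U|\le\Delta t$, and $P_{l,s}(\bz)=1$ for $l\notin U$.
So $X\le Lt$ implies
\[
\frac L{2\Delta}\sum_{l\in U}\sum_{s=\pm1}P_{l,s}(\bz)+\frac12\sum_{i\in R_\pi}\gamma_i^2\le2Lt .
\]
Both terms on the left are nonnegative.
Hence $\sum_i\gamma_i^2\le4Lt$ and $\sum_{l\in U,s}P_{l,s}(\bz)\le4\Delta t$.
The second bound shows that at most $t/d$ columns are frozen at the end.
Frozen columns stay frozen and each blocks at most $d$ rows, so at most $t$ steps were blocked.

At a blocked step $1-z_i\xi_i=1$, and at any other step $0\le1-z_i\xi_i\le2|\gamma_i|$.
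Thus
\[
\sum_{i\in R_\pi}(1-z_i\xi_i)^2\le(16L+1)t .
\]
Two applications of the Cauchy--Schwarz inequality now give
\begin{align*}
p(\pi)-\langle\bz,\bE\bv^\pi\rangle
&=\sum_{i\in R_\pi}N_{i\ell(i)}(1-z_i\xi_i)-Y\\
&\le\sqrt{(16L+1)tV_1}+\sqrt{2LtV_2}
\le\sqrt{(18L+1)\,t\,(V_1+V_2)} .
\end{align*}
Finally, $V_1+V_2\le\sigma^2t$ and $18L+1=45\theta^2+1\le49\theta^2$.
\end{proof}

\subsection{The certificate is local}

Let $H$ be the graph on $[n]$ in which two distinct columns are adjacent if some column overlaps both.
Its degrees are at most $\Delta^2-1$.
A word is \emph{connected} if its columns induce a connected subgraph of $H$.
Two words are \emph{equivalent} if they have the same signed columns and place each adjacent pair in the same order.

\begin{lemma}[Locality]
\label{lem:local}
Equivalent words have the same leaders and the same values $z_i$ and $\gamma_i$, so one is good if and only if the other is.
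If all connected words are good, then \eqref{eq:gain} holds for all words.
\end{lemma}

\begin{proof}
Let $j$ and $j'$ be consecutive in a word and not adjacent in $H$.
They do not overlap, so swapping them changes no leader.
The step at a row $i\in\Gamma(j)$ consults only the functions $P_{l,s}$ with $A_{il}\ne0$.
Such a column $l$ overlaps $j$, so it does not overlap $j'$, and $P_{l,s}$ does not depend on any coordinate in $\Gamma(j')$.
The same holds with $j$ and $j'$ exchanged.
The swap therefore changes no $z_i$ and no $\gamma_i$.

If two equivalent words differ, some consecutive pair in the first is reversed in the second.
This pair is not adjacent in $H$, and swapping it reduces the number of reversed pairs.
The first claim follows by induction.

For the second claim, let $C$ be a connected component of the columns of $\pi$, and let $\pi|_C$ be the subword on $C$.
Moving this subword to the front of $\pi$ gives an equivalent word, and no other column of $\pi$ has an edge in $\Gamma(C)$.
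Hence $\pi$ and $\pi|_C$ have the same leaders and the same certificate on $\Gamma(C)$.
Both sides of \eqref{eq:gain} are therefore additive over components, and Lemma~\ref{lem:gain} applies to each component.
\end{proof}

\begin{lemma}[Counting connected words]
\label{lem:count}
A given column lies in at most $(4\Delta^2)^{t-1}$ connected sets of size $t$.
Each such set carries at most $(2\Delta^2)^t$ equivalence classes of words.
\end{lemma}

\begin{proof}
A connected set has a spanning tree rooted at the given column.
There are at most $4^{t-1}$ rooted plane trees on $t$ vertices, and each has at most $\Delta^{2(t-1)}$ embeddings in $H$ with that root.

A class is given by one of $2^t$ sign patterns and an acyclic orientation of the induced subgraph.
An acyclic orientation is determined by its in-degrees: find a vertex of in-degree zero, orient its edges outwards, delete it, update the in-degrees and repeat.
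Each in-degree takes at most $\Delta^2$ values.
\end{proof}

\subsection{One choice of signs serves every word}

We use the following form of the local lemma.
The first conclusion is due to \citet{mt}, and the second is Theorem~2.2 of \citet{hss}.

\begin{theorem}[Constructive local lemma]
\label{thm:lll}
Let $\mathcal B$ be a finite family of events determined by finitely many independent variables.
For an event $F$, let $\mathcal B(F)$ consist of the members of $\mathcal B$, other than $F$, that share a variable with $F$.
Suppose that numbers $x_B\in(0,1)$ satisfy $\Pr[B]\le x_B\prod_{B'\in\mathcal B(B)}(1-x_{B'})$ for all $B\in\mathcal B$.
Sample all variables, and while some $B\in\mathcal B$ holds, resample its variables.
The expected number of resamplings is at most $\sum_Bx_B/(1-x_B)$.
Any event $F$ determined by the variables holds at the output with probability at most $\Pr[F]\prod_{B\in\mathcal B(F)}(1-x_B)^{-1}$.
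\end{theorem}

\begin{lemma}[Good signs]
\label{lem:signs}
There are signs $\bXi$ for which all connected words are good.
They can be found in expected polynomial time with success probability at least $1-1/n$.
If $\Delta=n$, independent uniform signs have this property with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
For a connected set $S$ of size $t\ge1$, let $B_S$ be the event that some word with column set $S$ is not good.
It depends only on the signs in the columns of $S$.
By Lemmas~\ref{lem:rare}, \ref{lem:local} and~\ref{lem:count},
\begin{equation}
\label{eq:bad}
\Pr[B_S]\le(2\Delta^2)^t\cdot2(8d\Delta)^{-5t}\le(16\Delta)^{-3t}.
\end{equation}
If $\Delta=n$, these probabilities sum to at most $\sum_{t\ge1}n^t(16n)^{-3t}\le1/n$, which proves the last claim.

In general, put $x_S=(8\Delta^2)^{-|S|}$.
Lemma~\ref{lem:count} gives $\sum_{S\ni j}x_S\le1/4$ for every column $j$.
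Hence
\begin{equation}
\label{eq:product}
\prod_{S':\,S'\cap S\ne\emptyset}(1-x_{S'})\ge\prod_{j\in S}\Bigl(1-\sum_{S'\ni j}x_{S'}\Bigr)\ge2^{-|S|}.
\end{equation}
Since $(16\Delta)^{-3t}\le(8\Delta^2)^{-t}2^{-t}$, Theorem~\ref{thm:lll} applies to the events $B_S$ and to any subfamily of them.
This proves existence.

For the algorithm, resample only the events with $|S|\le t_0=\lfloor2\log n/\log(2\Delta)\rfloor$.
They involve at most $n\sum_{t\le t_0}(8\Delta^4)^t\le2n^9$ classes of words.
These can be listed as in the proof of Lemma~\ref{lem:count}, and each is tested by one run of Algorithm~\ref{alg:cert}.
The expected number of resamplings is at most $2\sum_Sx_S\le n$.
By \eqref{eq:bad}, \eqref{eq:product} and Theorem~\ref{thm:lll}, the probability that some larger event holds at the output is at most
\[
\sum_{t>t_0}n(4\Delta^2)^t\,2^t(16\Delta)^{-3t}=n\sum_{t>t_0}(512\Delta)^{-t}\le\frac1n,
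\]
where the last step uses $(2\Delta)^{t_0+1}\ge n^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Take the signs of Lemma~\ref{lem:signs}.
By Lemma~\ref{lem:local}, every word satisfies \eqref{eq:gain}.
Given $\bu$, let $\bz=\bz^{\pi_n}$.
The run of Algorithm~\ref{alg:cert} on $\pi_n$ begins with its run on $\pi_t$ and never revisits a row.
So $\bz$ agrees with $\bz^{\pi_t}$ on $R_{\pi_t}$, which contains the support of $\bE\bv^{\pi_t}$.
By \eqref{eq:layers} and \eqref{eq:gain},
\[
\langle\bz,\bE\bu\rangle=\sum_tc_t\langle\bz^{\pi_t},\bE\bv^{\pi_t}\rangle\ge\sum_tc_t\,p(\pi_t)-7\sigma\theta\|\bu\|_1 .
\]
Lemma~\ref{lem:correlation} gives $\langle\bz,\bA\bu\rangle\ge-\theta\|\bu\|_1$, and this term vanishes if $\bA=0$.
Add the two bounds and use $\|(\bA+\bE)\bu\|_1\ge\langle\bz,(\bA+\bE)\bu\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
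Apply Proposition~\ref{prop:general} with $\bA=\bW$ and $\bN=\sigma\bM/\sqrt d$.
Expansion of the first $\min(t,2k)$ columns gives
\[
p(\pi_t)=\frac\sigma{\sqrt d}\,|\Gamma(\{j_1,\dots,j_t\})|\ge K\min(t,2k).
\]
Inequality \eqref{eq:main} now follows from \eqref{eq:layers}.
For a $2k$-sparse $\bu$, take $S$ to be its support to obtain $\|\tW\bu\|_1\ge(K-\lambda)\|\bu\|_1$.
When $K>\lambda$, this bound applied to the difference of two $k$-sparse codes gives uniqueness.
\end{proof}

\subsection{Corollaries}

The first corollary is the standard null space argument \citep[Chapter~4]{fr}.
The other two come from different choices of $\bA$ and $\bN$.

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Let $\bu=\hat\bx-\bx_\star$ and $T=[n]\setminus S$.
From $\|\hat\bx\|_1\le\|\bx_\star\|_1$ and the triangle inequality, $\|\bu_T\|_1\le\|\bu_S\|_1+2\|(\bx_\star)_T\|_1$.
Also $\|\tW\bu\|_1\le2\zeta$.
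By \eqref{eq:main},
\[
K\|\bu\|_1\le2K\|\bu_S\|_1+2K\|(\bx_\star)_T\|_1\le4\zeta+2\lambda\|\bu\|_1+2K\|(\bx_\star)_T\|_1 .
\]
Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signs}]
Take $\bA=0$, $N_{ij}=|W_{ij}|$ and $\sigma=1$.
Consider a word of length $t\le2k$ with column set $S$.
The entries of $\bN$ in these columns sum to at least $t\sqrt d/\beta$.
At most $dt-|\Gamma(S)|\le\varepsilon dt$ of the nonzero entries do not belong to the leader of their row, and each is at most $\beta/\sqrt d$.
Hence $p(\pi)\ge t\sqrt d\,(1/\beta-\beta\varepsilon)$.
A $2k$-sparse vector has $c_t=0$ for $t>2k$, so Proposition~\ref{prop:general} gives the first claim, once the signs of $\bW$ are absorbed into $\bXi$.
For the second claim take $\bW=\bM/\sqrt d$.
The upper bound is the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
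Put $\Delta=17d^2n/m$, and let $d'$ be the least even integer with $d'\ge(48\theta/\sigma)^2$.
For a large enough absolute constant $C$ we have $d'\le d_0\le d$, and so $k\le m/(e^2d')$.
Draw $2n$ columns independently.
Each is a uniform $d$-subset of the rows, in which a uniform $d'$-subset is marked.

Two given columns overlap with probability at most $d^2/m$.
Call a column heavy if it overlaps more than $16d^2n/m$ others.
By Markov's inequality, a column is heavy with probability at most $1/8$, and more than $n$ columns are heavy with probability at most $1/4$.

For $1\le t\le2k$, put $r=d't/2$ and $x=er/m\le1/e$.
The probability that the marked rows of some $t$ columns fit inside a set of $r$ rows is at most
\[
\binom{2n}t\binom mr\Bigl(\frac rm\Bigr)^{2r}
\le\Bigl(\frac{e^2d'n}m\,x^{d'/2-1}\Bigr)^t
\le\Bigl(\frac{e^3d'n}m\,e^{-d'/2}\Bigr)^t\le5^{-t},
\]
because $e^{d'/2}\ge e^{\theta^2/2}=136d^3n/m$.
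These bounds sum to at most $1/4$.

With positive probability we can therefore keep $n$ columns that form a mask $\bM$ with overlap bound $\Delta$, whose marked edges form a $(2k,1/2,d')$-expander $\bM'$.
For a decoder $\bW$ on $\bM$, apply Proposition~\ref{prop:general} with $\bA=\bW$ and $\bN=\sigma\bM'/\sqrt{d'}$.
Here $p(\pi_t)\ge24\theta\min(t,2k)$ and $1+7\sigma\le8$.
So $\tW=\bA+\bE$ satisfies $\|\tW\bu\|_1\ge8\theta\,(3\|\bu_S\|_1-\|\bu\|_1)$.
The claim follows, since $8\theta\ge1$ and $\|\tW\bu\|_1\ge0$.
\end{proof}

\section{Theory for fixed decoders}
\label{app:fixed}

Here the certificate needs no correction.
We use the decomposition \eqref{eq:layers} and bound each layer by comparing angles.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\bu$ be $2k$-sparse, and define leaders in $\pi_n$ using $\bN=\bM$.
Put $z_i=v^{\pi_n}_{\ell(i)}\operatorname{sign}(W_{i\ell(i)})$ on rows that have a leader, and $z_i=0$ elsewhere.

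Fix $t\le\min(2k,n)$, and consider three vectors indexed by the $dt$ edges of $\pi_t$.
The vector $\boldsymbol\omega$ lists the values $|W_{ij}|$.
The vector $\boldsymbol\chi$ is $+1$ on the edges $(i,\ell(i))$ and $-1$ on the others.
The vector $\mathbf 1$ is all ones.
Then
\[
\langle\bz,\bW\bv^{\pi_t}\rangle\ge\langle\boldsymbol\chi,\boldsymbol\omega\rangle,\qquad
\langle\mathbf1,\boldsymbol\omega\rangle\ge\alpha t\sqrt d,\qquad
\|\boldsymbol\omega\|_2=\sqrt t .
\]
By expansion, $\boldsymbol\chi$ has at most $\varepsilon dt$ negative entries.
This gives $\langle\boldsymbol\chi,\boldsymbol\omega\rangle\ge t\sqrt d\,(\alpha-2\beta\varepsilon)$.

Moreover, the angle between $\boldsymbol\omega$ and $\mathbf1$ is at most $\arccos\alpha$, and the angle between $\boldsymbol\chi$ and $\mathbf1$ is at most $\arccos(1-2\varepsilon)$.
Neither exceeds a right angle, so the triangle inequality for angles gives
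\[
\frac{\langle\boldsymbol\chi,\boldsymbol\omega\rangle}{t\sqrt d}\ge\cos\bigl(\arccos\alpha+\arccos(1-2\varepsilon)\bigr)
=(1-2\varepsilon)\alpha-2\sqrt{\varepsilon(1-\varepsilon)(1-\alpha^2)} .
\]
Summing either bound against $c_t$ proves the inequality.
Squaring gives the criterion for positivity.

For sharpness, let $d=1/\varepsilon=f+1$.
Take as columns the vertices of a complete $f$-ary tree of depth $r$.
Each column owns $f$ rows, disjoint from those owned by other columns, and has one further upper row.
The upper rows of the children of a column are its $f$ owned rows, and the upper row of the root is new.
The owned rows make this mask a $(2k,\varepsilon,d)$-expander for every $k$.

Give each column weight $f/\sqrt{f^2+f}$ on its upper row and $1/\sqrt{f^2+f}$ on each owned row.
Then $\alpha^2=4f/(f+1)^2=4\varepsilon(1-\varepsilon)$.
Let $u_j=(-1/f)^q$ for the columns at depth $q$.
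Every row shared by a parent and a child cancels, so $\|\bW\bu\|_1=2f/\sqrt{f^2+f}\le2$, while $\|\bu\|_1=r+1$.
Now let $r$ and $k$ grow.
\end{proof}

\section{Theory for the lower bounds}
\label{app:lower}

All three parts of Theorem~\ref{thm:lower} come from one construction.
In it, any perturbation of a column can be cancelled by its children, whose perturbations are cancelled by the next generation, and so on.

\subsection{Children cancel the perturbation of their parent}

\begin{lemma}[Cancellation forest]
\label{lem:forest}
Let $b,f\ge1$, $r\ge0$ and $d\ge(f+1)b$ be integers, and let $1-\varepsilon=fb/d$.
Let $\mathcal C$ be a list of $Q$ unit vectors in $\R^b$ such that
\begin{equation}
\label{eq:cover}
\max_{\bw\in\mathcal C}\langle\bw,\by\rangle\ge\frac\tau b\|\by\|_1\qquad\text{for all }\by\in\R^b .
\end{equation}
There is a decoder with $n=d\sum_{q=0}^r(fQ)^q$ columns, on a mask that is a $(2k,\varepsilon,d)$-expander for every $k$, such that
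\[
c_\star\le K\Bigl(\frac K{\tau-K/f}\Bigr)^r\qquad\text{whenever }2k\ge d(2d)^r\text{ and }K<f\tau .
\]
For $r=0$, the bound $c_\star\le K$ needs no restriction on $K$.
If $d=(f+1)b$, then $(f+1)Q+d$ is an overlap bound.
\end{lemma}

\begin{proof}
The columns form a forest of depth $r$ with $d$ roots.
Each column owns $f$ blocks of $b$ rows, and all owned blocks are disjoint.
Each block owned by a column of depth less than $r$ is the \emph{upper block} of $Q$ children, whose weights on it are the vectors of $\mathcal C$.
The roots share one new upper block, on which they carry arbitrary unit vectors.
A further $d-(f+1)b$ rows are common to all columns.

The mask of a column consists of its upper block, its owned blocks and the common rows.
Its weights vanish outside its upper block.
The owned blocks give the expansion.
If there are no common rows, a root overlaps at most $d+fQ$ columns and any other column overlaps at most $Q+1+fQ$, which gives the overlap bound.

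Let $\eta=\sigma/\sqrt d$, so that $K=\eta fb$.
Fix any $\tW$ supported on the mask with entries within $\eta$ of those of $\bW$.
Suppose first that $r\ge1$, and put $\mu=\tau/b-\eta>0$.
By \eqref{eq:cover}, the perturbed vectors $\tilde\bw$ of the $Q$ children on one block satisfy $\max\langle\tilde\bw,\by\rangle\ge\mu\|\by\|_1$ for all $\by$.
By separation, their convex hull contains $[-\mu,\mu]^b$.

A parent with coefficient $x$ contributes a vector of sup norm at most $\eta|x|$ to each block it owns.
By Carath\'eodory's theorem, this vector is cancelled by at most $b+1$ children whose coefficients have $\ell_1$ norm $\eta|x|/\mu$.
Start with coefficient $1$ at root $a$ and cancel in this way, level by level.
Each level multiplies the $\ell_1$ norm of the coefficients by
\[
\varrho=\frac{f\eta}\mu=\frac K{\tau-K/f}.
\]
The resulting vector $\bu^a$ is supported on the tree of $a$ and has at most $(1+f(b+1))^r\le(2d)^r$ nonzero entries.
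Its image $\tW\bu^a$ vanishes on all owned blocks except those at depth $r$, where it has $\ell_1$ norm at most $K\varrho^r$.
If $r=0$, the coordinate vector of $a$ has the same properties, with $\varrho^r$ read as $1$.

Only $d-fb<d$ rows lie outside the owned blocks.
So there is a nonzero $\by\in\R^d$ such that the image of $\bu=\sum_ay_a\bu^a$ vanishes on all of them.
This vector has at most $d(2d)^r$ nonzero entries, and it satisfies $\|\bu\|_1\ge\|\by\|_1$ and $\|\tW\bu\|_1\le K\varrho^r\|\by\|_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
For (i), apply Lemma~\ref{lem:forest} with $r=0$, $b=1$, $f=(1-\varepsilon)d$ and $\mathcal C=\{\pm1\}$.

For (ii), take $r=1$ and $\mathcal C=\{\pm1/\sqrt b\}^b$, so that $Q=2^b$ and $\tau=\sqrt b$.
Then $n=d(1+f2^b)\le d^22^b=\Delta$.
Since $8d\Delta=(2d)^32^b\le2^{4b}$, we have $\theta\le3\sqrt b$.
If $K\le\theta/6$, then $\tau-K/f\ge\theta/6$, and the lemma gives $c_\star\le6K^2/\theta$.

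For (iii) we need a shorter list, which a standard random covering of the sphere provides.
Let $b$ be large, and put
\[
\rho=b^{-1/4},\qquad
\varphi=\frac{(1-\rho^2)^{b/2}}{2b},\qquad
Q=\Bigl\lfloor\frac{b\log(3b)}\varphi\Bigr\rfloor+1 .
\]
Let $\omega_b$ be the volume of the unit ball in $\R^b$.
For a unit vector $\by$, the spherical cap $\{\bw:\langle\bw,\by\rangle\ge\rho\}$ projects onto a ball of volume $\omega_{b-1}(1-\rho^2)^{(b-1)/2}$.
The whole sphere has area $b\omega_b\le2b\omega_{b-1}$, so the cap has normalised measure at least $\varphi$.

Take a $(1/b)$-net of the sphere with at most $(3b)^b$ points, and draw $Q$ independent uniform unit vectors.
They miss the cap of some net point with probability at most $(3b)^be^{-\varphi Q}<1$.
Hence there is a list $\mathcal C$ of size $Q$ with $\max_{\bw\in\mathcal C}\langle\bw,\by\rangle\ge(\rho-1/b)\|\by\|_2$ for all $\by$.
It satisfies \eqref{eq:cover} with $\tau=(\rho-1/b)\sqrt b$.
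As $b\to\infty$,
\[
\tau=(1-o(1))\,b^{1/4},\qquad 2\log Q=(1+o(1))\,b^{1/2}.
\]

Set $f=b$, $d=b(b+1)$ and $\Delta=(b+1)Q+d$, and choose $\sigma$ so that $K=(1-\kappa/2)b^{1/4}$.
Then $\sigma\to0$ and $\lambda=(1+o(1))b^{1/4}$, while $\varrho=K/(\tau-K/f)\to1-\kappa/2$.
Fix $b$ so large that $K\ge(1-\kappa)\lambda$ and $0<\varrho<1$.
For $k\ge d$, apply Lemma~\ref{lem:forest} with $r=\lfloor\log(2k/d)/\log(2d)\rfloor$.
This gives $c_\star\le K\varrho^r\le Ck^{-\nu}$, where $\nu=\log(1/\varrho)/\log(2d)$ and $C$ does not depend on $k$.
\end{proof}

\end{document}
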